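# Absence of spurious minima in compressed sensing with horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horseshoe prior improves on the $l_1$ norm in noiseless compressed sensing, but its energy is nonconvex and its known phase boundary is only a local stability condition. We ask whether the region that it gains contains false minima. For Gaussian amplitudes, we prove that immediately above the boundary the true signal is the only stationary point on the whole feasible set. This holds at every signal density when the global scale $\tau$ is large, and at all sufficiently low or high densities for every $\tau\ge1$. A bounded number of reweighted $l_1$ steps then recovers the signal exactly, in a region where $l_1$ minimization fails. In the sparse limit, the threshold for false minima is determined for every amplitude distribution. It lies strictly below the $l_1$ threshold unless all amplitudes have the same magnitude.

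## I. Introduction

Compressed sensing (CS) reconstructs a sparse vector in $\mathbb R^N$ from $M=\alpha N$ linear observations. For a Gaussian design and a fraction $\rho$ of nonzero entries, $l_1$ minimization succeeds above the Donoho–Tanner line [1]. Concave penalties can succeed with fewer observations. The price is usually taken to be a landscape with many local minima.

Nagano and Hukushima [2] studied the penalty derived from the horseshoe (HS) prior [3] with global scale $\tau=1$. By the replica method they found a boundary $\alpha_c(\rho)$ below the Donoho–Tanner line. This boundary expresses only the linear stability of the true signal. Nevertheless, their message-passing experiments succeeded all the way down to it. This raises a question about the landscape itself: *are there any false minima above $\alpha_c$?*

Statistical mechanics has treated neighboring questions for the HS prior with variable $\tau$ [4], and for SCAD, MCP, log-sum and $l_p$ penalties [5–8]. These works analyze a replica free energy or the state evolution of one algorithm. In particular, Ref. [4] predicts a hard phase at small $\tau$. Such calculations do not exclude individual local minima.

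Rigorous results are of two kinds. Stationary points of concave penalties can be controlled under restricted eigenvalue, isometry or null-space conditions [9–12]. These conditions are not sharp, and they are not known to hold where $l_1$ minimization fails. Specific algorithms are known to cross the Donoho–Tanner line, namely two-step reweighting [13] and message passing with nonconvex denoisers [14]. Those results say nothing about other stationary points. To our knowledge, no concave penalty has been shown to be free of false minima below that line, and no sharp threshold for this property has been established.

In this paper, we prove both statements for the HS penalty. A stationary point consists of an error vector in the kernel of the design matrix and a subgradient in its row space. We apply Gordon's theorem to both subspaces and combine the two resulting constraints through a monotone rearrangement. A quadratic identity special to the HS penalty controls large errors, and it singles out the value $\tau=1$.

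Section II defines the model, and Sec. III states the results. Section IV derives their algorithmic consequence, and Sec. V discusses what remains open. Appendices A–D contain the proofs.

## II. Problem settings and Formulation

### A. Horseshoe energy

The matrix $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $M/N\to\alpha\in(0,1)$. Independently, the entries of $\boldsymbol w_0$ are i.i.d. Each is zero with probability $1-\rho$ and is otherwise drawn from an amplitude distribution $\nu$. We assume that $\nu$ has second moment one and no atom at zero. Reference [2] takes $\nu=\mathcal N(0,1)$. We write $S$ for the support of $\boldsymbol w_0$, and call $\boldsymbol w$ feasible if $X\boldsymbol w=X\boldsymbol w_0$.

The penalty entering the saddle point equations and the algorithm of Refs. [2,4] is obtained by optimizing the local scale $\lambda$. Up to normalization, it is

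$$
\mathcal H(\boldsymbol w)=\sum_iJ(w_i),\qquad 
J(w)=\frac{\tau}{\sqrt2}\inf_{\lambda>0}\Big[\frac{w^2}{2\tau^2\lambda^2}+\ln(1+\lambda^2)\Big].
$$

Solving for $\lambda$ gives $J(w)=\int_0^{|w|}F(x)\,dx$, where

$$
F(w)=\sqrt{1+\delta^2w^2}-\delta|w|,\qquad \delta=\frac1{2\sqrt2\,\tau},\qquad F^2+2\delta|w|F=1. \tag{1}
$$

On $[0,\infty)$, the function $F$ is convex, decreasing and $\delta$-Lipschitz, with $F(0)=1$. Thus $J$ is strictly concave on each half-line and tends to infinity, while $J+\delta w^2/2$ is convex. The subdifferential $\partial J(w)$ is the single point $f(w)=\operatorname{sgn}(w)F(w)$ for $w\ne0$, and is $[-1,1]$ for $w=0$.

### B. Stationary points and the stability boundary

The slope at a feasible point is

$$
\mathcal S(\boldsymbol w)=N^{-1/2}\operatorname{dist}\big(\partial\mathcal H(\boldsymbol w),\operatorname{row}X\big),
$$

where $\operatorname{row}X$ is the row space. A point is *stationary* if its slope is zero. Every local minimizer on the feasible set is stationary.

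We call the landscape **trivial** if both of the following hold with probability tending to one.

1. The true signal is the only stationary point.
2. For each $K$ there is $c>0$, independent of $N$, such that $\mathcal S(\boldsymbol w)\ge c$ at every feasible $\boldsymbol w\ne\boldsymbol w_0$ with $\mathcal H(\boldsymbol w)\le KN$.

Let $m_j(t)=\mathbb E(|z|-t)_+^j$ with $z\sim\mathcal N(0,1)$, and let $\kappa=\mathbb E_\nu F^2$. The boundary of Ref. [2] can be written as

$$
\alpha_c=\min_{t\ge0}\big[\rho(1+\kappa t^2)+(1-\rho)m_2(t)\big]. \tag{2}
$$

The minimizer corresponds to $\sqrt{2/\hat\chi}$ in that paper. Setting $\kappa=1$ gives the Donoho–Tanner line, which is strictly higher.

From now on, $t$ denotes the minimizer in Eq. (2) and $\tau\ge1$. By Jensen's inequality, $\kappa\ge F(1)^2\ge1/2$. We have $(1-\rho)m_1(t)=\rho\kappa t$, and $tm_2=2m_1-m_3\le2m_1$. Hence

$$
(1-\rho)m_2(t)\le2\rho,\qquad \rho(1+t^2/2)\le\alpha_c\le\rho(3+t^2). \tag{3}
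$$

As $\rho\to0$, we have $t^2\sim2\ln(1/\rho)$ and $\alpha_c\sim\kappa\rho t^2$.

If $\alpha<\alpha_c$, then with probability tending to one $\boldsymbol w_0$ is not stationary. If $\alpha>\alpha_c$, it is a strict local minimizer. This is the familiar transition for a weighted $l_1$ norm [15,16], and it is rederived in Appendix A.

## III. Analytical results

The first theorem shows that all other stationary points disappear at the very point where the signal becomes stable.

**Theorem 1.** *Let $\nu=\mathcal N(0,1)$. There are constants $\rho_0>0$ and $\tau_0<\infty$ with the following property. Suppose that $\tau\ge1$ and that at least one of the conditions*

$$
\tau\ge\tau_0,\qquad \rho\le\rho_0,\qquad \rho\ge1-\rho_0
$$

*holds. Then the landscape is trivial for every $\alpha>\alpha_c$, and is not trivial for any $\alpha<\alpha_c$.*

This coincidence depends on the amplitudes. For $0<\theta<1/\delta$, the relation $x\in w+\theta\,\partial J(w)$ has a unique solution $w=\eta_\theta(x)$, which is the HS score function at threshold $\theta$. Define

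$$
\Xi_\theta(x)=\frac{x-\eta_\theta(x)}\theta,\qquad \kappa(\theta)=\mathbb E_\nu\,\Xi_\theta^2,\qquad \kappa(0)=\kappa,\qquad \bar\kappa=\max_{0\le\theta\le\sqrt2}\kappa(\theta).
$$

For $|x|\le\theta$ we have $\Xi_\theta(x)=x/\theta$. Beyond $\theta$, the modulus $|\Xi_\theta|$ decreases from one, with slope at most $\delta/(1-\delta\theta)$ in absolute value. The function $\kappa(\theta)$ is continuous, and $\theta^2\kappa(\theta)\le1$.

**Theorem 2.** *Fix $\tau\ge1$, an amplitude distribution $\nu$, and $\mu>0$. Let $\alpha=2\mu\rho\ln(1/\rho)$. For every sufficiently small $\rho$, the following statements hold with probability tending to one.*

*(i) If $\mu<\kappa$, the true signal is not stationary.*

*(ii) If $\kappa<\mu<\bar\kappa$, the true signal is a strict local minimizer, but there is another local minimizer. Every feasible path from the latter to $\boldsymbol w_0$ climbs an energy barrier of order $N$.*

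*(iii) If $\mu>\bar\kappa$, the landscape is trivial.*

In these units, the $l_1$ threshold is $\mu=1$. Since $|\Xi_\theta(x)|=1$ only at $|x|=\theta$, we have $\bar\kappa<1$ unless the amplitudes have constant magnitude.

Solving Eq. (1) for $|w|$ gives

$$
\kappa(\theta)=\int_0^12q\;\mathbb P_\nu\Big(\theta q<|w_0|<\theta q+\frac{1-q^2}{2\delta q}\Big)\,dq. \tag{4}
$$

Increasing $\theta$ translates each interval to the right. Therefore $\bar\kappa=\kappa$ whenever $|w_0|$ has a nonincreasing density, and phase (ii) is then absent. At $\tau=1$, two examples are as follows.

| Amplitudes | Local stability, $\kappa$ | No false minima, $\bar\kappa$ | $l_1$ recovery |
|---|---|---|---|
| Gaussian | $0.622$ | $0.622$ | $1$ |
| $\pm1$ | $1/2$ | $1$ | $1$ |

The Gaussian value is $\frac54-\frac1{\sqrt\pi}-\frac14e^4\operatorname{erfc}(2)$. For sparse Gaussian signals, the HS penalty thus saves about 38% of the observations without creating a false minimum. For $\pm1$ signals, false minima are present throughout the region gained in local stability.

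## IV. Convergence of reweighted $l_1$ minimization

The standard descent method for a concave penalty is [17,18]

$$
\boldsymbol w^{j+1}\in\operatorname*{arg\,min}_{\boldsymbol w\ \text{feasible}}\ \sum_iF(w_i^j)\,|w_i|. \tag{5}
$$

**Corollary.** *Suppose that the landscape is trivial, and fix $K$. With probability tending to one, iteration (5) reaches $\boldsymbol w_0$ exactly from every feasible starting point with $\mathcal H\le KN$. The number of steps is bounded independently of $N$.*

*Proof.* Let $D^2=\sum_i[F(w_i^j)-F(w_i^{j+1})]^2$. Since $F$ is monotone and $\delta$-Lipschitz, for $x,x'\ge0$ we have

$$
J(x)+F(x)(x'-x)-J(x')\ge\frac{[F(x)-F(x')]^2}{2\delta}.
$$

Summing over coordinates shows that one step lowers $\mathcal H$ by at least $D^2/(2\delta)$.

Optimality in Eq. (5) gives numbers $\zeta_i\in\partial|w_i^{j+1}|$ such that $(F(w_i^j)\zeta_i)_i\in\operatorname{row}X$. The vector $(F(w_i^{j+1})\zeta_i)_i$ belongs to $\partial\mathcal H(\boldsymbol w^{j+1})$. Hence $D\ge\sqrt N\,\mathcal S(\boldsymbol w^{j+1})$.

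Every step that does not end at $\boldsymbol w_0$ therefore lowers $\mathcal H$ by at least $c^2N/(2\delta)$. There are at most $2\delta K/c^2$ such steps. ∎

The $l_1$ solution is an admissible starting point with $K=1$. In the range of Theorem 1, a bounded number of linear programs thus attains the boundary (2) exactly.

## V. Summary and Discussion

The HS penalty can recover signals beyond the Donoho–Tanner line while having no spurious stationary point. For Gaussian amplitudes, in the range of Theorem 1, the threshold for this property is exactly the replica boundary. In the sparse limit, it is given by $\bar\kappa$ for every amplitude distribution.

The choice $\tau=1$ has a specific role. Appendix C excludes large false entries when $\mu>1/(2\tau^2)$, while local stability requires $\mu\ge\kappa\ge F(1)^2$. The inequality $F(1)^2\ge1/(2\tau^2)$ holds precisely when $\tau\ge1$. Some lower bound on $\tau$ is expected from the hard phase predicted in Ref. [4].

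Theorem 1 does not cover the bounded region $\rho_0<\rho<1-\rho_0$, $1\le\tau<\tau_0$, and we have not evaluated its constants. In particular, we do not settle the point $\rho=0.1$, $\tau=1$ simulated in Ref. [2]. Counting the local minima below the threshold is also left open.

## Appendix A: Reduction to a scalar problem

Write $\langle\cdot\rangle$ for the average over coordinates and $\|\boldsymbol h\|^2=\langle h^2\rangle$.

We use Gordon's theorem [19] in the form given in Ref. [15]. Let $T$ be a closed subset of the unit sphere, and let $\omega(T)=\mathbb E\sup_{\boldsymbol h\in T}\boldsymbol g\cdot\boldsymbol h$ with $\boldsymbol g$ standard Gaussian. The kernel of an $m\times N$ Gaussian matrix meets $T$ with probability at most $\exp[-(\sqrt m-1-\omega(T))_+^2/2]$.

The following consequence is close to the Wasserstein bound for projections of Montanari and Zhou [20].

**Lemma 1.** *There are events $\Omega_N$, of probability tending to one, on which the following holds uniformly. For every $\boldsymbol h\in\ker X$ and $\boldsymbol\xi\in\operatorname{row}X$, there are vectors $\boldsymbol z,\boldsymbol z'$ with*

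$$
\langle hz\rangle\ge(\sqrt\alpha-o(1))\|\boldsymbol h\|,\qquad \langle\xi z'\rangle\ge(\sqrt{1-\alpha}-o(1))\|\boldsymbol\xi\|.
$$

*The empirical laws of $(w_{0,i},1_{i\in S},z_i)$ and $(w_{0,i},1_{i\in S},z_i')$ are within $o(1)$, in Wasserstein-2 distance, of the law of $(w_0,1_{w_0\ne0},g)$. Here $g$ is standard normal and independent of $w_0$.*

*Proof.* Let $\mathcal Z$ be the set of vectors $\boldsymbol z$ for which this distance is at most $\epsilon_N$. Let $\epsilon_N\to0$ slowly enough that, with probability tending to one, $\mathbb P(\boldsymbol g\in\mathcal Z\mid\boldsymbol w_0)\ge1/2$. Put

$$
T=\{\boldsymbol h:\ |\boldsymbol h|=1,\ \max_{\boldsymbol z\in\mathcal Z}\boldsymbol z\cdot\boldsymbol h\le\sqrt M-N^{1/4}\}.
$$

With conditional probability at least $1/2$, we have $\sup_T\boldsymbol g\cdot\boldsymbol h\le\sqrt M-N^{1/4}$. Gaussian concentration gives $\omega(T)\le\sqrt M-N^{1/4}+2$. Thus $\ker X$ misses $T$ with probability tending to one.

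The row space has the law of the kernel of an $(N-M)\times N$ Gaussian matrix, so the same argument applies to it. ∎

**Lemma 2.** *Suppose that the landscape is not trivial. Then there are $\sigma\in[0,\infty]$, $s>0$, and random variables $(w_0,u,\xi,z,z')$ with the following properties. The variable $w_0$ has the signal distribution, $|\xi|\le1$, and each of $z,z'$ is standard normal and independent of $w_0$. Moreover,*

$$
\mathbb Eu^2\le\alpha\le\mathbb E[uz], \tag{P}
$$

$$
\mathbb E(z'-s\xi)^2\le\alpha, \tag{D}
$$

$$
\mathbb E[u\xi]=0. \tag{O}
$$

*If $0<\sigma<\infty$, then $\xi\in\partial J(w_0+\sigma u)$. If $\sigma=0$, then $\xi=f(w_0)$ on $\{w_0\neq0\}$ and $u\xi=|u|$ on $\{w_0=0\}$.*

*Finally, $A=\mathbb E[\xi w_0]$ is nonnegative, and for every $x\ge0$,*

$$
\big[\sqrt\alpha-\sqrt{m_2(x)}-x\sqrt{2\delta A}\,\big]\,\sigma\sqrt\alpha\le x\big(A+\sqrt{2\delta A\rho}\big). \tag{A1}
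$$

*When $\sigma=\infty$, this means that the bracket is nonpositive.*

*Proof.* A global minimizer exists and is stationary. Failure of triviality therefore yields a sequence of realizations in $\Omega_N$, with $N\to\infty$, and feasible points $\boldsymbol w\ne\boldsymbol w_0$ of one of two kinds. Either all are stationary, or all satisfy $\mathcal H\le KN$ and their slopes tend to zero.

Put $\boldsymbol h=\boldsymbol w-\boldsymbol w_0$, $\sigma_N=\|\boldsymbol h\|/\sqrt\alpha$ and $\boldsymbol u=\boldsymbol h/\sigma_N$. Choose $\boldsymbol\xi\in\partial\mathcal H(\boldsymbol w)$ nearest to the row space. Apply Lemma 1 to $\boldsymbol h$ and to the projection of $\boldsymbol\xi$ onto the row space. Pass to a subsequence along which $\sigma_N\to\sigma$ and the joint empirical law converges weakly.

The products $uz$, $u\xi$ and $\xi z'$ are uniformly integrable. This gives (P), (O), and

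$$
\mathbb E[\xi z']\ge\sqrt{(1-\alpha)\mathbb E\xi^2}.
$$

The statements about $\partial J$ follow from closedness of its graph and, when $\sigma=0$, from $F(0)=1$.

For a sequence of the second kind, at most a fraction $K/J(L)$ of the entries exceed $L$ in magnitude. If $\sigma=\infty$, this forces $u=0$ and contradicts (P). For both kinds, therefore, $\langle\xi h\rangle\to0$, and $A_N=\langle|w|F(w)\rangle=\langle\xi w\rangle$ tends to $A$.

By Eq. (1), $w^2=|w|F\cdot(|w|F+2\delta w^2)$. The Cauchy–Schwarz inequality gives

$$
\langle|w|\rangle^2\le A_N\big(A_N+2\delta\|\boldsymbol w\|^2\big). \tag{A2}
$$

Split $z$ into its clipping to $[-x,x]$ and the remainder. The clipped part is asymptotically orthogonal to $\boldsymbol w_0$, so

$$
\langle hz\rangle\le x\langle|w|\rangle+\sqrt{m_2(x)}\,\|\boldsymbol h\|+o(1+\|\boldsymbol h\|).
$$

Combining this with Lemma 1, Eq. (A2), and $\|\boldsymbol w\|\le\|\boldsymbol h\|+\sqrt\rho+o(1)$ proves Eq. (A1).

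If $\xi=0$ almost surely, then $A=0$, and Eq. (A1) with large $x$ gives $\sigma=0$. This contradicts $\xi=f(w_0)$ on the support. We may thus set $s=\sqrt{(1-\alpha)/\mathbb E\xi^2}$, which gives (D). ∎

We call these objects a *scalar solution*. To prove triviality, it suffices to show that none exists. Write $\mathbb E_S$ and $\mathbb E_0$ for expectations conditional on $w_0\ne0$ and $w_0=0$. For finite $\sigma$, set

$$
h=\sigma u,\qquad w=w_0+h,\qquad\theta=\sigma t,\qquad b=1-2\delta\theta.
$$

**A basic inequality.** Suppose that $b>0$. Off the support, $u\xi\ge|u|-\delta\sigma u^2$, and hence

$$
2zu-u^2-2tu\xi\le(|z|-t)_+^2/b.
$$

Together with (P) and (O), this gives

$$
\alpha\le\frac{(1-\rho)m_2(t)}b+\rho\,\mathbb E_S[2zu-u^2-2tu\xi]. \tag{A3}
$$

On the support, put $p=z-tf(w_0)$ and $\chi=1\{ww_0<0\}$. The graph of $\partial J(w)+\delta w$ is monotone and has a jump of size two at zero. Thus $u\xi\ge uf(w_0)-\delta\sigma u^2+2|u|\chi$, and

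$$
2zu-u^2-2tu\xi\le2pu-bu^2-4t|u|\chi=\frac{p^2-\Lambda}{b}, \tag{A4}
$$

where $\Lambda=(p-bu)^2+4tb|u|\chi\ge0$. Since $\mathbb E_Sp^2=1+\kappa t^2$, we obtain

$$
b\alpha\le\alpha_c-\rho\,\mathbb E_S\Lambda. \tag{A5}
$$

In particular, a scalar solution with $\alpha>\alpha_c$ must have $\sigma>0$.

**Local stability.** Suppose that, along a sequence in $\Omega_N$, some nonzero kernel direction has nonpositive directional derivative at $\boldsymbol w_0$. Its limit satisfies (P) and $\rho\mathbb E_S[uf(w_0)]+(1-\rho)\mathbb E_0|u|\le0$. The calculation above with $\sigma=0$ gives $\alpha\le\alpha_c$. Hence, for $\alpha>\alpha_c$, all these derivatives are positive and $\boldsymbol w_0$ is a strict local minimizer.

Conversely, suppose that $\boldsymbol w_0$ is stationary along such a sequence. Its subgradient satisfies (D) in the limit, so

$$
\alpha\ge\rho(1+\kappa s^2)+(1-\rho)m_2(s)\ge\alpha_c.
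$$

This proves the negative part of Theorem 1, and Theorem 2(i).

## Appendix B: Large global scale and high density

Let $\nu=\mathcal N(0,1)$ and $\alpha>\alpha_c$, and suppose that a scalar solution exists. The constants $c,C>0$ below are absolute.

We first bound $\Lambda$ when $\sigma$ is finite and $b>0$. If $w_0z<0$, then $p$ has the sign of $z$ and $|p|=|z|+tF(w_0)$. Suppose also that $|w_0|<\sigma(|p|-\epsilon)$ for some $\epsilon>0$. Either $|p-bu|\ge\epsilon$, or $u$ has the sign of $p$ and $b|u|>|p|-\epsilon$. In the latter case $\chi=1$. Therefore

$$
\Lambda\ge\min\{\epsilon^2,\ 4t(|p|-\epsilon)\}. \tag{B1}
$$

### 1. Large $\tau$

We have $1-m_2(t)\ge c\min(t,1)$. It follows that

$$
\alpha_c-m_2(t)=\rho\,[1+\kappa t^2-m_2(t)]\ge c\rho t(1+t).
$$

By Eq. (3), $\sqrt\alpha-\sqrt{m_2(t)}\ge ct\sqrt\rho$. Use Eq. (A1) with $x=t$ and $A\le\rho$. For sufficiently small $\delta$, it gives $\sigma\sqrt\alpha\le C\sqrt\rho$, and hence $\sigma(1+t)\le C$. Decreasing $\delta$ further ensures $b>0$.

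Consider the event

$$
w_0z<0,\qquad |z|\ge1,\qquad |w_0|<\min\{1,\sigma(1+t)/4\}.
$$

Its probability conditional on the support is at least $c\sigma(1+t)$. On this event $|p|\ge(1+t)/2$. Equation (B1) with $\epsilon=|p|/2$ gives $\Lambda\ge t(1+t)/16$.

Equations (A5) and (3) now yield

$$
(1-2\delta\theta)\alpha\le\alpha_c-c\rho\theta(1+t)^2\le(1-c\theta/3)\alpha_c.
$$

For $2\delta\le c/3$, this contradicts $\alpha>\alpha_c$. This fixes $\tau_0$, uniformly in $\rho$.

### 2. High density

Suppose that scalar solutions exist along a sequence with $\rho\to1$, $1\le\tau\le\tau_0$ and $\alpha>\alpha_c$. We may assume that $\tau$ converges. Then $t\to0$ and $\alpha\to1$.

Put $a_0=\mathbb E|z|=\sqrt{2/\pi}$. We have

$$
\sqrt\alpha-\sqrt{m_2(t)}\ge(a_0-o(1))t,\qquad A\le a_0.
$$

Since $2\delta\le1/\sqrt2<a_0$, Eq. (A1) shows that $\sigma$ is bounded.

By (P), $\mathbb E(u-z)^2\le1-\alpha\to0$. Suppose that $\sigma\to\sigma_*>0$ along a subsequence, and let $Y=w_0+\sigma_*z$. In the limit, $w_0$ is standard normal, and

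$$
\mathbb E[u\xi]\to\mathbb E[zf(Y)]=\frac{\sigma_*}{1+\sigma_*^2}\,\mathbb E[Yf(Y)]>0.
$$

This contradicts (O), so $\sigma\to0$.

Apply Eq. (B1) on the event $\{w_0z<0,\ |w_0|<\sigma(|z|-\epsilon)\}$. Fatou's lemma gives

$$
\liminf\frac{\mathbb E_S\Lambda}{\theta}\ge\frac4{\sqrt{2\pi}}\,m_2(\epsilon).
$$

As $\epsilon\to0$, the right side tends to $4/\sqrt{2\pi}>1>2\delta$. Equation (A5) then gives $b\alpha<b\alpha_c$, a contradiction. This proves Theorem 1 for $\rho$ near one.

## Appendix C: The sparse limit

Here $\nu$ is arbitrary, $\rho\to0$, and $\tau$ converges to a value in $[1,\infty)$. The notation $o(1)$ refers to this limit, taken after $N\to\infty$. We write $\mu=\alpha/(\rho t^2)$, which agrees with the parameter in Theorem 2 up to a factor $1+o(1)$.

### 1. Two inequalities

Assume that $\mu$ stays bounded and bounded away from zero. Restricting (D) to the two parts of the signal gives

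$$
(1-\rho)m_2(s)\le\alpha,\qquad s\,(\mathbb E_S\xi^2)^{1/2}\le\sqrt{\alpha/\rho}+1. \tag{C1}
$$

Since $\ln m_2(s)\sim-s^2/2$, it follows that

$$
s\ge(1-o(1))t,\qquad \mathbb E_S\xi^2\le\mu+o(1). \tag{C2}
$$

For a scalar solution with finite $\sigma$, define

$$
a^2=\mathbb E_Sh^2,\qquad (n^2,\ \ell,\ B)=\frac{1-\rho}{\rho}\,\mathbb E_0\big(h^2,\ |h|,\ |h|F(h)\big),\qquad R=\sqrt\mu\,\theta.
$$

By (P), $R^2\ge a^2+n^2$ and $\mathbb E[hz]\ge\sqrt{\alpha\rho}\,R$. Clipping $z$ at $t$ off the support gives

$$
\mathbb E[hz]\le t\rho\ell+\big(\sqrt{m_2(t)}+\sqrt\rho\big)\sqrt\rho\,R.
$$

By Eq. (3), $\ell\ge(\sqrt\mu-o(1))R$. The argument for Eq. (A2), applied off the support, therefore gives

$$
(\mu-o(1))R^2\le\ell^2\le B^2+2\delta Bn^2. \tag{C3}
$$

By Lemma 1, these derivations also apply on $\Omega_N$ with coordinate averages. Equation (C2) holds for every nonzero $\boldsymbol\xi\in\operatorname{row}X$ with $|\xi_i|\le1$ off $S$, taking $s=\sqrt{1-\alpha}/\|\boldsymbol\xi\|$. Equation (C3) holds for every $\boldsymbol h\in\ker X$, taking $R^2=a^2+n^2$.

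### 2. Location of stationary points

**Lemma 3.** *Consider a sequence of scalar solutions with $\liminf\mu>1/2$. Along a subsequence, $\theta\to\theta_*\in[0,\sqrt2)$ and $\mu\to\mu_*\le\kappa(\theta_*)$.*

*Proof.* If $\mu\to\infty$, then Eq. (A1), with $x=t$ and $A\le\rho$, gives $\theta\to0$. This contradicts Eq. (A5). We may therefore assume that $\mu\to\mu_*<\infty$.

Equation (C2) gives $A\le\rho(\sqrt\mu+o(1))$. Since $4\delta^2\le1/2<\mu_*$, we have $2\delta\sqrt\mu\le\mu-c$ for some $c>0$. The bracket in Eq. (A1) is then at least a positive constant times $t\sqrt\rho$. Thus $\theta$ is bounded, and we may assume that $\theta\to\theta_*$. If $\theta_*=0$, Eq. (A5) gives $\mu_*\le\kappa$.

Suppose that $\theta_*>0$. By (O), $B=-\mathbb E_S[\xi h]$. Equation (C2) and $\xi w\ge0$ imply

$$
B\le\sqrt\mu\,a+o(1),\qquad B\le\mathbb E_S[\xi w_0]\le\sqrt\mu+o(1).
$$

Substituting in Eq. (C3) gives

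$$
\mu(a^2+n^2)\le\mu R^2\le\mu a^2+(\mu-c)n^2+o(1).
$$

Consequently $n\to0$ and $a^2=\mu\theta^2+o(1)$. Using Eq. (C3) again, $B=\mu\theta+o(1)$. In particular, $\theta_*\le\mu_*^{-1/2}<\sqrt2$. Moreover,

$$
\mathbb E_S(h+\theta\xi)^2=a^2-2\theta B+\theta^2\mathbb E_S\xi^2\le o(1).
$$

On the support, $w+\theta\xi-w_0$ therefore tends to zero in $L^2$. Since $\xi=\Xi_\theta(w+\theta\xi)$ and $\Xi_\theta$ is Lipschitz, $\mathbb E_S\xi^2\to\kappa(\theta_*)$. We also have $\theta^2\mathbb E_S\xi^2=a^2+o(1)$, so $\kappa(\theta_*)=\mu_*$. ∎

Since $\bar\kappa\ge1/2$, Lemma 3 proves Theorem 2(iii).

### 3. Existence of a false minimum

Let $\kappa<\mu<\bar\kappa$ and $k=|S|$. Choose $0<\theta_1<\theta_2<\sqrt2$ such that $\kappa(\theta)>\mu$ on $[\theta_1,\theta_2]$. Define

$$
\Psi(\theta)=\mathbb E_\nu\min_w\Big[J(w)+\frac{(w-w_0)^2}{2\theta}\Big]+\frac{\mu\theta}2.
$$

Its derivative is $(\mu-\kappa(\theta))/2$, so $\Psi(\theta_2)<\Psi(\theta_1)$.

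Consider any feasible point with $a^2=|\boldsymbol h_S|^2/k=\mu\theta_1^2$. Equation (C3) implies

$$
B\ge\min\{\sqrt\mu\,a,\ \mu/(2\delta)\}-o(1)=\mu\theta_1-o(1).
$$

Since $J(h)\ge|h|F(h)$, every such point satisfies

$$
\frac{\mathcal H}k\ge\frac1k\sum_{i\in S}J(w_i)+\mu\theta_1-o(1)\ge\Psi(\theta_1)-o(1). \tag{C4}
$$

Next set $w_i=\eta_{\theta_2}(w_{0,i})$ on $S$. For this choice, $a^2\to\theta_2^2\kappa(\theta_2)>\mu\theta_1^2$. Complete it to a feasible point with the smallest $l_1$ norm off $S$. By linear programming duality, that norm equals

$$
\max\{-\boldsymbol\xi_S\cdot\boldsymbol h_S:\ \boldsymbol\xi\in\operatorname{row}X,\ |\xi_i|\le1\text{ off }S\}.
$$

By Eq. (C2), it is at most $k(\sqrt\mu\,a+o(1))$. This is a form of the $l_1$ quotient property [21]. Using $J(w)\le|w|$ and $\sqrt\mu\,a\le a^2/(2\theta_2)+\mu\theta_2/2$, we find that this point has $\mathcal H/k\le\Psi(\theta_2)+o(1)$.

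The minimum of $\mathcal H$ over feasible points with $a^2\ge\mu\theta_1^2$ is attained. By Eq. (C4), it is not attained on the boundary of that set. The minimizer is therefore a local minimizer of the original problem. Every feasible path from it to $\boldsymbol w_0$ crosses that boundary and rises by at least $k[\Psi(\theta_1)-\Psi(\theta_2)-o(1)]$. Together with local stability, this proves Theorem 2(ii).

## Appendix D: Perturbation at $\theta\to0$

It remains to prove Theorem 1 at low density. Theorem 2 gives the threshold only to leading order, so a finer estimate is needed.

Let $\nu=\mathcal N(0,1)$. Suppose that scalar solutions exist along a sequence with $\rho\to0$, $1\le\tau\le\tau_0$ and $\alpha>\alpha_c$. We may assume that $\tau$ converges. Here $\kappa>0.6$, so Lemma 3 applies.

Differentiating Eq. (4) shows that $\kappa(\theta)$ is strictly decreasing and that

$$
\kappa(\theta)\le\kappa-c\theta\qquad(0\le\theta\le1). \tag{D1}
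$$

Lemma 3 therefore gives, along a subsequence, $\theta\to0$ and $\alpha=(\kappa+o(1))\rho t^2$. Recall that $\theta>0$.

**Step 1: a common rearrangement.** Conditional on $w_0$, the pair $(u,\ \xi+\delta\sigma u)$ lies on a monotone curve. Both entries are thus nondecreasing functions of their sum.

Replace $z$ by a standard normal variable, independent of $w_0$, that is conditionally comonotone with this sum. Such a variable is obtained by a randomized quantile transform. By the Hardy–Littlewood rearrangement inequality, it maximizes the conditional correlation with both entries. In particular, (P) remains valid.

Since $\sigma(\mathbb E_Su^2)^{1/2}\le\sigma\sqrt{\alpha/\rho}=O(\theta)$, we also obtain

$$
\begin{aligned}
\mathbb E_S[\xi(z'-z)]&\le\delta\sigma\,\mathbb E_S[u(z-z')]=O(\theta),\\
-\mathbb E_S[\xi z]&\le\delta\sigma\,\mathbb E_S[uz]=O(\theta).
\end{aligned}\tag{D2}
$$

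**Step 2: sizes of $u$ and $s$.** Put $U^2=\mathbb E_Su^2/t^2$, which is bounded by (P). Equations (A3) and (A4) give

$$
\kappa\le2\sqrt\kappa\,U-U^2+o(1).
$$

Hence $U^2=\kappa+o(1)$. Since $\mathbb Eu^2\le\alpha$, it follows that

$$
\mathbb E_0u^2=o(\rho t^2). \tag{D3}
$$

Also $\mathbb E_Sh^2=O(\theta^2)$, so $\mathbb E_S\xi^2=\kappa+o(1)$. Equations (C1) and (C2) then give $s\sim t$. Thus $\theta'=\sigma s$ satisfies $\theta'\sim\theta$.

**Step 3: the field on the support is nearly Gaussian.** Put $v=s\xi$ and $r=u+v-z$. Adding the consequences of (P), (D) and (O) gives

$$
1\le\mathbb E\big[2zu+2z'v-(u+v)^2\big]. \tag{D4}
$$

Off the support,

$$
\begin{aligned}
2zu-u^2-2uv&\le(|z|-s)_+^2+2\delta\theta'u^2,\\
2z'v-v^2&\le z'^2-(|z'|-s)_+^2.
\end{aligned}
$$

The conditional expectation of the integrand in Eq. (D4) is therefore at most $1+2\delta\theta'\mathbb E_0u^2$ there. On the support, the integrand equals $z^2-r^2+2v(z'-z)$. Using Eqs. (D2) and (D3), we conclude that

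$$
\mathbb E_Sr^2\le\frac{2\delta\theta'}\rho\,\mathbb E_0u^2+O(\theta t)=o(\theta t^2). \tag{D5}
$$

**Step 4: the subgradient is too small.** On the support, $Y=w_0+\sigma z$ has law $\mathcal N(0,1+\sigma^2)$, and $\xi=\Xi_{\theta'}(Y+\sigma r)$.

The function $\Xi_{\theta'}^2$ takes values in $[0,1]$. Its slope is at most $2/\theta'$ in absolute value on $[-\theta',\theta']$, and is bounded by a constant elsewhere. Hence

$$
\big|\xi^2-\Xi_{\theta'}(Y)^2\big|\le C\sigma|r|+\frac{2|r|}s\,1\{|Y|\le2\theta'\}+1\{|r|>s\}.
$$

The event $\{|Y|\le2\theta'\}$ has probability $O(\theta)$. By Eq. (D5) and the Cauchy–Schwarz and Markov inequalities, each term on the right has expectation $o(\theta)$.

The law of $Y$ is within $O(\sigma^2)=o(\theta)$ of $\mathcal N(0,1)$ in total variation. Equation (D1) therefore gives

$$
\mathbb E_S\xi^2\le\kappa(\theta')+o(\theta)\le\kappa-c\theta+o(\theta).
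$$

Finally, insert $2zu-u^2-2tu\xi\le(z-t\xi)^2$ into Eq. (A3). Using Eqs. (3) and (D2), we obtain

$$
\begin{aligned}
\alpha&\le\alpha_c+O(\rho\theta t)+\rho t^2\big(\mathbb E_S\xi^2-\kappa\big)\\
&\le\alpha_c-(c-o(1))\rho\theta t^2<\alpha_c.
\end{aligned}
$$

This contradiction completes the proof of Theorem 1. ∎
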